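# On determining the forgetting factor of the CC-CMA: a sharp threshold for the mean dynamics with two whitened PSK sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global convergence of the cross-correlation and constant modulus algorithm (CC-CMA) is usually studied through the local minima of its cost. An on-line implementation must also estimate the output correlations. We ask for which forgetting factors of this estimator a suitable mixing parameter $\alpha$ exists. We study the mean differential equation for a noise-free, prewhitened, memoryless channel, with step size $\mu$ and forgetting factor $1-\lambda\mu$. Global convergence means the absence of stable undesired compact invariant sets. For two circular PSK sources, we prove that a suitable $\alpha$ exists if and only if $\lambda\ge4/3$. Below this threshold, every $\alpha\ge1$ gives an attracting periodic orbit on which both outputs deliver the same source with opposite frequency offsets. The same failure occurs for any number $K\ge2$ of circular sources of common kurtosis $k<2$ when $\lambda<4(2-k)/(2+k)$.

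**Keywords:** blind signal separation, constant modulus algorithm, forgetting factor, limit cycle, Lyapunov function

## 1 Introduction

Blind signal separation recovers independent signals from unknown mixtures of them. The CC-CMA [4], [13] does so with a cost made of two terms. The constant modulus term drives each output towards one source. The cross-correlation term, weighted by a mixing parameter $\alpha>0$, discourages two outputs from choosing the same source.

The choice of $\alpha$ has been studied through the stationary points of this cost. Castedo et al. [4] classified them for two complex sources, and real-valued models are treated in [8] and [11]. Gu, Lazard, Rouillier and Xiang [6] found a gap in [4] and solved a semi-algebraic system for two phase shift keying (PSK) sources. They showed that a stationary point at which each output mixes both sources can be a local minimum only for $\alpha=1$. They concluded that the algorithm is globally convergent for $\alpha\ne1$.

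However, the gradient used in [6, (35)–(36)] contains a product of two expectations. An on-line implementation normally tracks one of them with a forgetting factor. The estimate is then part of the state, and the mean dynamics is no longer the gradient flow of the cost. This leads to our question: *for which forgetting factors does some mixing parameter make the CC-CMA globally convergent?*

We answer it for the mean dynamics with two circular PSK sources and a noise-free prewhitened channel. If the step size is $\mu$ and the forgetting factor is $1-\lambda\mu$, such a parameter exists exactly when $\lambda\ge4/3$. With a longer memory, two outputs can lock on one source and rotate their phases in opposite directions. Their correlation then rotates too, and the estimator averages it down. Increasing $\alpha$ only makes the rotation faster. The separating states remain locally stable for all $\alpha$ and $\lambda$, so their local analysis does not reveal this threshold.

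The closest results on a ratio of adaptation rates concern other algorithms. For linear networks with decorrelating connections, Leen [9] studied bifurcations, Pehlevan et al. [14] found the condition for local stability, and Lipshutz and Lipshutz [10] proved global stability at a particular ratio. For gradient descent-ascent, Fiez and Ratliff [5] characterized the equilibria that are stable for all large ratios, and Mourrat [12] gave a non-convergent example. Frequency splitting among identical, adaptively coupled oscillators is also known [3]. To our knowledge, neither the rotating failure of the CC-CMA nor a sharp global condition on its forgetting factor has been reported.

Section 2 formulates the problem and Section 3 collects the tools. Section 4 constructs the undesired orbits for any number of sources of equal kurtosis. Section 5 proves global convergence for two sources. Section 6 gives numerical values, and Section 7 concludes.

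## 2 Problem Formulation

Consider $K\ge2$ independent sources with

$$\mathbb E s_j=\mathbb E s_j^2=0,\qquad \mathbb E|s_j|^2=1,\qquad \mathbb E|s_j|^4=k\in[1,2).$$

PSK sources with at least three phases have $k=1$. The observation is $\mathbf x=A\mathbf s$. The channel is prewhitened, that is, $A^HA=I$. The $K$ outputs are $y_i=\mathbf w_i^H\mathbf x$, and we write $\mathbf y=G\mathbf s$. The cost is

$$J_\alpha=\sum_i\mathbb E(|y_i|^2-1)^2+\frac\alpha2\sum_{i\ne l}|\mathbb E\,y_iy_l^*|^2. \tag{1}$$

Let $z_{il}=z_{li}^*$, for $i\ne l$, be the running estimate of $\alpha\,\mathbb E\,y_iy_l^*$. With the gradient normalized as in [6], the algorithm is

$$\mathbf w_i\leftarrow\mathbf w_i-\mu\Big[2(|y_i|^2-1)y_i+\sum_{l\ne i}z_{il}y_l\Big]^*\mathbf x,\qquad z_{il}\leftarrow(1-\lambda\mu)z_{il}+\lambda\mu\,\alpha\,y_iy_l^*, \tag{2}$$

where $\lambda>0$. Averaging the increments and dividing by $\mu$ gives the mean differential equation

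$$\begin{aligned}\dot g_{ij}&=\Big(2-4\sum_l|g_{il}|^2+2(2-k)|g_{ij}|^2\Big)g_{ij}-\sum_{l\ne i}z_{il}g_{lj},\\ \dot z_{il}&=\lambda\big(\alpha(GG^H)_{il}-z_{il}\big).\end{aligned} \tag{3}$$

This is the usual small step size model of (2), see [2]. All our theorems concern (3). The gradient flow of (1) corresponds formally to $\lambda=\infty$.

A state $(G,z)$ is *separating* if $z=0$ and $\sqrt k\,G$ is a permutation matrix times a unitary diagonal matrix.

**Definition 1.** A *trap* is a nonempty compact invariant set of (3) which is Lyapunov stable and contains no separating state. The algorithm is *globally convergent* if it has no trap.

For an analytic gradient flow, the stable equilibria are exactly the local minima [1]. Definition 1 therefore extends the criterion of [4] and [6] from equilibria to invariant sets.

## 3 Necessary Mathematical Knowledge

### 3.1 Stability background

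We use LaSalle's invariance principle and Barbalat's lemma [7]. The latter says that an integrable function on $[0,\infty)$ with bounded derivative tends to zero. We also need the following standard fact.

**Lemma 1.** *Consider a smooth system $\dot x=f(x,y)$, $\dot y=h(x,y)$ with $h(x,0)=0$. Suppose that $0$ is asymptotically stable for $\dot x=f(x,0)$, and that all eigenvalues of $\partial_yh(0,0)$ have negative real part. Then $(0,0)$ is asymptotically stable.*

Indeed, $y$ decays exponentially while the state stays near the origin. A converse Lyapunov function [7] for $f(\cdot,0)$ then decreases outside a ball whose radius tends to zero with $|y|$.

### 3.2 Algebraic background

In this subsection $K=2$ and $k=1$. For complex numbers we write $a\cdot b=\operatorname{Re}(a^*b)$. We describe the columns of $G$ by their Stokes parameters

$$S_j=|g_{1j}|^2+|g_{2j}|^2,\qquad D_j=|g_{1j}|^2-|g_{2j}|^2,\qquad Q_j=2g_{1j}g_{2j}^*,$$

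which satisfy $S_j^2=D_j^2+|Q_j|^2$. Let $S,D,Q$ be their sums over $j$, and let $u=2z_{12}$. With $\sigma_j=4-4S+2S_j$ and $\delta_j=2D_j-4D$, system (3) gives

$$\begin{aligned}\dot S_j&=\sigma_jS_j+\delta_jD_j-u\cdot Q_j,&\qquad \dot D_j&=\sigma_jD_j+\delta_jS_j,\\ \dot Q_j&=\sigma_jQ_j-S_ju,& \dot u&=\lambda(\alpha Q-u).\end{aligned} \tag{4}$$

We introduce

$$m=2|\det G|,\qquad n=2\sqrt{S_1S_2},\qquad P=-4D_1D_2,\qquad T=4-3S,$$

$$U=n^2-m^2+D^2-P,\qquad H=4(S_2D_1^2+S_1D_2^2),\qquad v=Q-u.$$

Computing $\det GG^H$ gives

$$m^2=S^2-D^2-|Q|^2=2(S_1S_2-D_1D_2-Q_1\cdot Q_2). \tag{5}$$

Consequently,

$$\begin{aligned}S_1S_2\,m^2&=|S_2Q_1-S_1Q_2|^2+(S_2D_1-S_1D_2)^2,\\ S_1S_2(n^2-m^2)&=|S_2Q_1+S_1Q_2|^2+(S_2D_1+S_1D_2)^2.\end{aligned} \tag{6}$$

In particular $P\le m^2\le n^2\le S^2$. Substitution in (4) yields

$$\dot D_1=4(1-S)D_1-4S_1D_2,\qquad \dot D_2=4(1-S)D_2-4S_2D_1, \tag{7}$$

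$$\dot P=8(1-S)P+4H,\qquad \frac{d}{dt}m^2=2Tm^2+H+SP, \tag{8}$$

$$\dot S=4S-2S^2-(n^2-P)-2D^2-u\cdot Q=TS-U+v\cdot Q. \tag{9}$$

The estimate $u$ does not appear in (7) and (8), which is what makes a global analysis possible.

Let $\mathcal C=\{P>0\}$. This is the set of states in which one source is stronger at the first output and the other is stronger at the second.

**Lemma 2.** *The set $\mathcal C$ is forward invariant. On it, with $\Theta=\dot m/m-T$,*

$$\dot P\ge P(8-8S+4n),\qquad \Theta\ge\frac{P(S+n)}{2m^2}\ge\frac PS,\qquad U\ge P\Big(\frac Sn-2\Big). \tag{10}$$

*Proof.* The invariance and the bounds on $\dot P$ and $\Theta$ follow from (8) and $H\ge n|P|$. By (6),

$$n^2-m^2+D^2\ge\frac{(S_2D_1+S_1D_2)^2}{S_1S_2}+D^2=S\Big(\frac{D_1^2}{S_1}+\frac{D_2^2}{S_2}\Big)-P\ge\frac{SP}n-P.\qquad\blacksquare$$

We next define two energies,

$$E=S+\frac{|u|^2}{2\alpha\lambda},\qquad V_0=\frac{|v|^2}2+\frac{T^2}6+\frac U2 .$$

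Let $\Gamma=\partial J_1/\partial G^*$ be the gradient of the cost at $\alpha=1$, the exceptional value of [6]. We use this gradient for every $\alpha$.

**Lemma 3.** *Along (3),*

$$\dot E=4S-2S^2-(n^2-P)-2D^2-|u|^2/\alpha, \tag{11}$$

$$\dot V_0=(S-\lambda)|v|^2-4\|\Gamma\|^2-\lambda(\alpha-1)\,v\cdot Q. \tag{12}$$

*All forward trajectories are bounded. If $\lambda\ge4/3$, then eventually $E\le2.1$. If $\lambda\ge2$, then $(E-2)_+=O(e^{-4t})$. Where $\Gamma=0$, we have $TS=U$ and $\dot Q=Sv$.*

*Proof.* Equation (11) follows from (4) and (9). It implies

$$\dot E\le4S-2S^2-2\lambda(E-S),$$

so $E$ is bounded. The right side is at most $\frac83(\frac{25}{12}-E)$ for $\lambda\ge4/3$, and at most $4(2-E)$ for $\lambda\ge2$.

Expanding (1) gives $4J_1=8-8S+3S^2+U$. Hence $V_0=\frac12|v|^2+2J_1-\frac43$. Put $M=\begin{pmatrix}0&v\\v^*&0\end{pmatrix}$, so that $\dot G=-\Gamma+\frac12MG$. In the real Frobenius inner product,

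$$2\dot J_1+v\cdot\dot Q=\langle4\Gamma+2MG,\dot G\rangle=\|MG\|^2-4\|\Gamma\|^2=S|v|^2-4\|\Gamma\|^2.$$

Since $\dot u=\lambda v+\lambda(\alpha-1)Q$, we obtain (12).

If $\Gamma=0$, then $\dot G=\frac12MG$, so $\dot Q=Sv$ and $\dot S=v\cdot Q$. Comparison with (9) gives $TS=U$. ∎

## 4 Computation of the undesired orbits

We return to general $K$ and $k$. Put

$$c=2-k,\qquad \lambda_k=\frac{4c}{2+k},\qquad \tau=\min\Big\{\lambda,\frac{4\alpha}{\alpha+2k}\Big\},\qquad r=\frac{4-\tau}{2k},\qquad \omega=\frac12\sqrt{\lambda(\alpha r-\tau)}.$$

The choice of $\tau$ ensures that $\alpha r\ge\tau$ and $(\lambda-\tau)\omega=0$.

**Theorem 1.** *Let $K\ge2$ and $1\le k<2$, and suppose that $\lambda<\lambda_k$ or $\alpha<c$. Then (3) has the solution*

$$g_{11}=g_{21}^*=\sqrt{r/2}\;e^{\mathrm i\omega t},\qquad z_{12}=\Big(\frac\tau2-\mathrm i\omega\Big)e^{2\mathrm i\omega t},\qquad g_{ll}=k^{-1/2}\ \ (l\ge3), \tag{13}$$

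*with all other entries zero, apart from $z_{21}=z_{12}^*$. The torus obtained from it by changing the output phases is asymptotically stable. It is a trap in which source 2 is lost. If $\lambda<\lambda_k$ and $\alpha\ge c$, then $\omega>0$.*

*Proof.* Since $4\alpha/(\alpha+2k)$ is increasing and equals $\lambda_k$ at $\alpha=c$, the hypothesis means that $\tau<\lambda_k$. Equivalently,

$$\gamma:=cr-\tau>0.$$

The same observation gives the last assertion of the theorem.

System (3) is invariant under changes of the output phases. Near (13), we remove this symmetry by making $g_{11}$, $g_{21}$ and $g_{ll}$, $l\ge3$, positive. We show that (13) is an asymptotically stable equilibrium of the reduced system. For this we apply Lemma 1 to the invariant submanifold on which $g_{11}=g_{21}$ and the zero entries of (13) vanish.

*Step 1: motion in the submanifold.* Each $|g_{ll}|^2$, $l\ge3$, obeys a logistic equation with stable equilibrium $1/k$. With $S=2g_{11}^2$ and $2z_{12}=u_1-\mathrm iu_2$, the other equations are

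$$\dot S=S(4-2kS-u_1),\qquad \dot u_1=\lambda(\alpha S-u_1)-u_2^2,\qquad \dot u_2=(u_1-\lambda)u_2.$$

The removed phases of outputs 1 and 2 have velocities $\pm u_2/2$. Thus the equilibrium $(r,\tau,2\omega)$ gives the solution (13).

This equilibrium is a strict minimum of the Volterra-type function

$$\alpha\lambda(S-r\log S)+\tfrac12(u_1-\tau)^2+\tfrac12u_2^2-4\omega^2\log u_2,$$

where the last term is omitted if $\omega=0$. The derivative of this function is

$$-2k\alpha\lambda(S-r)^2-\lambda(u_1-\tau)^2-(\lambda-\tau)u_2^2.$$

If it vanishes along a trajectory, then $S=r$, $u_1=\tau$, and hence $u_2^2=4\omega^2$. LaSalle's principle gives asymptotic stability in the submanifold.

*Step 2: the elementary transverse blocks.* Put $\beta=2c/k$ and $\chi=\alpha\lambda/k$. The transverse linearization is block diagonal, and the following blocks are stable.

- The difference $|g_{11}|^2-|g_{21}|^2$ has eigenvalue $4(1-kr)=2\tau-4<0$.
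- The variables $x_\pm=(g_{12}\pm g_{22})/\sqrt2$ satisfy $\dot x_+=-crx_+-2\mathrm i\omega x_-$ and $\dot x_-=-\gamma x_-$.
- Each $g_{l2}$, $l\ge3$, has eigenvalue $-\beta$.
- For $3\le l<l'$, the eigenvalues of the block $(g_{ll'},g_{l'l}^*,z_{ll'})$ are $-\beta$ and the roots $p$ of $(p+\beta)(p+\lambda)+2\chi$.

*Step 3: coupling with a third output.* For each $l\ge3$ one block remains. In the variables

$$x_\pm=\frac{g_{1l}\pm g_{2l}}{\sqrt2},\qquad \zeta_\pm=\frac{z_{1l}\pm z_{2l}}{\sqrt2},\qquad w=g_{l1}^*,$$

it reads

$$\dot x_+=-crx_+-2\mathrm i\omega x_--\frac{\zeta_+}{\sqrt k},\qquad \dot x_-=-\gamma x_--\frac{\zeta_-}{\sqrt k},\qquad \dot w=-\beta w-\sqrt r\,\zeta_+,$$

$$\dot\zeta_+=-\lambda\zeta_+-\mathrm i\omega\zeta_-+\alpha\lambda\Big(\sqrt r\,w+\frac{x_+}{\sqrt k}\Big),\qquad \dot\zeta_-=-\lambda\zeta_--\mathrm i\omega\zeta_++\alpha\lambda\frac{x_-}{\sqrt k}.$$

Suppose that it has an eigenvalue $p$ with $\operatorname{Re}p\ge0$. Both of the numbers

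$$\Phi_+=p+\lambda+\frac{\chi kr}{p+\beta}+\frac\chi{p+cr},\qquad \Phi_-=p+\lambda+\frac\chi{p+\gamma}$$

have positive real part. Expressing all components of the eigenvector in terms of $\zeta_+$ gives

$$\Phi_++\frac{\omega^2}{\Phi_-}-\frac{2\chi\omega^2}{(p+cr)(p+\gamma)\Phi_-}=0. \tag{14}$$

This is impossible if $\omega=0$. Otherwise $\tau=\lambda$, so $\gamma+\lambda=cr$. With $B=\chi+\lambda\gamma$, we then have $(p+\gamma)\Phi_-=p(p+cr)+B$. Partial fractions turn (14) into

$$p+\lambda+\frac{\chi kr}{p+\beta}+\frac{\chi(1-2\omega^2/B)}{p+cr}+\frac{\omega^2}{\Phi_-}+\frac{2\chi\omega^2}B\,\frac p{p(p+cr)+B}=0.$$

Here $2\omega^2\le\chi kr/2<\chi<B$. The last fraction is $0$ for $p=0$, and equals $(p+cr+B/p)^{-1}$ otherwise. Every term therefore has nonnegative real part. Since $\lambda>0$, this is a contradiction, and Lemma 1 completes the proof. ∎

One boundary case needs a separate argument.

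**Proposition 1.** *If $K=2$, $k=1$, $\alpha=1$ and $\lambda>4/3$, there is a trap.*

*Proof.* Take the equilibrium $g_{11}=g_{21}=\sqrt{2/3}$, $g_{12}=g_{22}=0$, $u=4/3$, where $V_0=0$. Near it, $2n<S<\lambda$. We have $U\ge0$ there, by (10) if $P>0$ and by definition otherwise. Hence $V_0\ge0$ nearby.

The speed of the state and $|\nabla V_0|$ are both $O(|v|+\|\Gamma\|)$. By (12), $-\dot V_0$ is at least a positive constant times their product. We now use the length argument of Łojasiewicz, as in [1]. His inequality for analytic functions gives $|\nabla V_0|\ge c_0V_0^\theta$ nearby, with $c_0>0$ and $\theta<1$. A trajectory thus travels a distance $O(V_0(0)^{1-\theta})$ while it stays in the neighbourhood. This proves Lyapunov stability. ∎

## 5 Convergence Analysis

Throughout this section $K=2$ and $k=1$, so that $\lambda_k=4/3$. We show that this threshold is sharp.

**Theorem 2.** *Let $K=2$ and $k=1$, and assume one of the following conditions:*

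- *(A) $\alpha>1$ and $\lambda\ge2$;*
- *(B) $\alpha\ge100$ and $\lambda\ge4/3$.*

*Then (3) has no trap. Moreover, every trajectory starting in $\mathcal C$ converges to the set of separating states, whatever the initial estimate $z$. Each source is recovered at the output where it was initially stronger.*

Together with Section 4, this answers our question.

**Corollary 1.** *For $K=2$ and $k=1$, some $\alpha$ makes (3) globally convergent if and only if $\lambda\ge4/3$. For $\lambda\ge2$, the suitable values are exactly $\alpha>1$.*

### 5.1 A basin valid for all parameters

On $\mathcal C$, define $V=E-\log(P/4)$.

**Lemma 4.** *For all $\alpha,\lambda>0$, the separating set is asymptotically stable and attracts every state of $\mathcal C$ with $V\le2.69$.*

*Proof.* After exchanging the outputs if necessary, $a=D_1$ and $b=-D_2$ are positive. Put $\epsilon_1=|g_{21}|^2$ and $\epsilon_2=|g_{12}|^2$. Then $S_1=a+2\epsilon_1$, $S_2=b+2\epsilon_2$, $D=a-b$, and

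$$V=(a-\log a)+(b-\log b)+2\epsilon_1+2\epsilon_2+\frac{|u|^2}{2\alpha\lambda}.$$

Thus $V$ has compact sublevel sets, and its minimizers are the separating states. By (8) and (11),

$$\dot V=-2(S-2)^2-\frac{|u|^2}\alpha-2D^2-16\epsilon_1\epsilon_2+\frac{8\epsilon_1}a(D-ab)-\frac{8\epsilon_2}b(D+ab). \tag{15}$$

We claim that the last four terms have a nonpositive sum when $V\le2.69$. By symmetry, assume $D\ge0$. The claim is clear if $D\le ab$. It also holds if $\epsilon_1\le a^2b$, because $D-ab\le D^2/(4ab)$.

In the remaining case, put $h=\sqrt{ab}$. Then $a=(a+b+D)/2>h+h^2/2$, and so

$$V>a+b+2a^2b-2\log h>2h+2h^3+h^4-2\log h.$$

The right side is convex, with its minimum at $h=1/2$. That minimum is $21/16+\log4>2.69$, so this case does not occur.

Hence $\dot V\le-2(S-2)^2-|u|^2/\alpha$ on the sublevel set. Along a trajectory with $S=2$ and $u=0$, equation (9) forces $n^2=P$ and $D=0$. This means $\epsilon_1=\epsilon_2=0$ and $a=b=1$. LaSalle's principle concludes the proof. ∎

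### 5.2 Exclusion of the balanced mixtures

**Lemma 5.** *Let $\alpha>1$. No trajectory in $\mathcal C$ satisfies $\inf_{t\ge0}m>0$ and $(P,T,\Gamma)\to0$.*

*Proof.* Suppose otherwise, and consider the limit set of the trajectory, which is invariant. On it, $m>0$ and $U=TS=0$ by Lemma 3. Since $P=0$, we get $m=n$ and $D_1=D_2=0$.

By (6), $Q_1/S_1=-Q_2/S_2=e$ for some complex number $e$ of modulus one. By (4), both ratios $Q_j/S_j$ have derivative $-u+(u\cdot e)e$. Their sum is zero, so $u$ is a real multiple of $e$. The same is then true of $Q$ and $v$.

Since $\dot S=0$, equation (9) gives $v\cdot Q=0$. Hence $|v||Q|=0$. We differentiate $v\cdot Q=0$, using $\dot Q=Sv$ and $\dot v=(S-\lambda)v-\lambda(\alpha-1)Q$. This gives

$$S|v|^2=\lambda(\alpha-1)|Q|^2.$$

Therefore $Q=0$, and $m=n=S=4/3$ on the limit set.

Along the original trajectory, (10) now yields $\liminf\dot P/P\ge8/3$. This contradicts $P\to0$. ∎

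### 5.3 Convergence from $\mathcal C$

Assume (A) or (B), and suppose that a trajectory in $\mathcal C$ does not converge to the separating set. By Lemma 3, we may shift time so that $E\le2.1$ throughout. Since $2.1+\log(16/9)<2.69$, Lemma 4 gives

$$S\le E\le2.1,\qquad 0<P\le9/4. \tag{16}$$

We shall contradict Lemma 5. Put

$$\kappa=\frac1{\lambda(\alpha-1)},\qquad F=S+\kappa V_0.$$

The terms $v\cdot Q$ in (9) and (12) cancel, leaving

$$\dot F=TS-U+\kappa(S-\lambda)|v|^2-4\kappa\|\Gamma\|^2. \tag{17}$$

**Case (A).** Let $L=F-\frac43\log m-\frac P{12}$. By (10) and (17),

$$\dot L\le-\frac13\Big[T^2+P\Big(\frac{3S}n+n-4-2S+\frac4S\Big)\Big]-4\kappa\|\Gamma\|^2+\kappa(E-2)_+|v|^2.$$

Since $n\le S\le3$, we have $3S/n+n\ge3+S$. The bracket is therefore at least

$$R=T^2+P\Big(\frac4S-1-S\Big)=\Big(1-\frac P{S^2}\Big)T^2+\frac P{S^2}(2-S)^2(4-S)\ge0.$$

The term containing $(E-2)_+$ is integrable by Lemma 3. Thus $L$ is bounded above, which gives $\inf m>0$.

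Since $L$ is also bounded below, $R$ and $\|\Gamma\|^2$ are integrable. They tend to zero by Barbalat's lemma. For $0\le P\le\min(S^2,9/4)$ and $0<S\le2.1$, the function $R$ vanishes only at $P=T=0$. Hence $(P,T,\Gamma)\to0$, contrary to Lemma 5.

**Case (B).** The term $(S-\lambda)|v|^2$ can now stay positive. We compensate for it with the integrating factor $m^{2/3}$. Put

$$N=\frac{10}3-F,\qquad \psi=\frac P{2m},\qquad W=m^{2/3}(N+\psi).$$

By (16) and $P\le m^2$, we have $\psi\le\min(3/4,\,m/2)$. Also $\kappa\le1/132$.

*Step 1: a lower bound on $N$.* Let $e_1=2.1-S$ and $e_2=S-m$. From (5) and (16),

$$|u|^2\le2\alpha\lambda e_1,\qquad |Q|^2\le S^2-m^2\le4.2e_2,\qquad |Q|^2+U\le2(S^2-m^2).$$

Moreover $T^2/6\le1+e_1$, by convexity on $0\le S\le2.1$. Under (B),

$$\kappa|u||Q|\le\frac{\sqrt{630}}{99}\sqrt{e_1e_2}\le0.127(e_1+e_2).$$

Using $|v|\le|u|+|Q|$, we obtain

$$F\le2.1+\frac{e_1}{99}+0.127(e_1+e_2)+\frac{4.2e_2+1+e_1}{132}\le2.108+0.16(2.1-m).$$

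Consequently,

$$N\ge0.889+0.16m\ge0.889+0.32\psi\ge\tfrac32\psi. \tag{18}$$

*Step 2: the derivative of $W$.* Since $S+T/3=4/3$, equation (17) gives the exact identity

$$\dot N+\frac23TN=\frac{5-\kappa T}9T^2+\Big(1-\frac{\kappa T}3\Big)U+\kappa\Big(\lambda-\frac43\Big)|v|^2+4\kappa\|\Gamma\|^2. \tag{19}$$

The coefficient of $|v|^2$ is nonnegative exactly when $\lambda\ge4/3$. By (10),

$$U\ge2\psi\frac mn(S-2n),\qquad \dot\psi\ge\psi(T-2S+4n-\Theta).$$

We insert these bounds in $m^{-2/3}\dot W=\dot N+\dot\psi+\frac23(T+\Theta)(N+\psi)$. As $1-\kappa T/3>0$, the result is

$$\begin{aligned}m^{-2/3}\dot W\ge{}&\frac{5-\kappa T}9T^2+\Big[\frac53-\frac{2\kappa m}{3n}(S-2n)\Big]T\psi+4\kappa\|\Gamma\|^2\\&+\frac\Theta3(2N-\psi)-2\psi(S-2n)\Big(1-\frac mn\Big).\end{aligned} \tag{20}$$

*Step 3: the second line of (20) is at least $\frac43\psi^2$.* We have $\Theta\ge\psi(S+n)/m$ and $2N-\psi>0$. It is therefore enough to prove

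$$2N-\psi\ge\frac{4m\psi}{S+n}+\frac{6m(1-m/n)(S-2n)}{S+n}. \tag{21}$$

If $S\le2n$, the right side is at most $2\psi$, and (18) applies.

If $S>2n$, we use $m/(S+n)\le1/3$, $m(1-m/n)\le n/4$ and $n(S-2n)\le S^2/8$. The right side is then at most $\frac43\psi+\frac3{16}S$. Since $\psi\le S/4$ in this case,

$$\tfrac73\psi+\tfrac3{16}S\le\tfrac{37}{48}\cdot2.1<1.62<2N.$$

This proves (21).

*Step 4: the contradiction.* Since $T\le4$ and $|S-2n|\le2.1$, inequality (20) becomes

$$m^{-2/3}\dot W\ge0.55\,T^2-1.68\,|T|\psi+\tfrac43\psi^2+4\kappa\|\Gamma\|^2.$$

The quadratic form in $(|T|,\psi)$ is positive definite, because $1.68^2<4\cdot0.55\cdot\frac43$.

Thus $W$ is positive, nondecreasing and bounded. Since $N+\psi$ is bounded, $\inf m>0$. It follows that $T^2+\psi^2+\|\Gamma\|^2$ is integrable and tends to zero. This again contradicts Lemma 5.

Every trajectory in $\mathcal C$ therefore converges to the separating set. The signs of $D_1$ and $D_2$ never change in $\mathcal C$, and they determine the permutation.

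### 5.4 Absence of traps

Suppose that $\Lambda$ is a trap. By stability and Section 5.3, it does not meet the closure of $\mathcal C$, which is $\{P\ge0\}$. By stability again, there are $\epsilon>0$ and a trajectory near $\Lambda$ with $m(0)>0$ and $P\le-\epsilon$ for all $t\ge0$. Along it, $S\ge n\ge\sqrt\epsilon$, and $D_1/D_2$ stays in a compact subset of $(0,\infty)$.

Put $Y=2m^2-(D_1-D_2)^2$. Equations (7) and (8) give

$$\dot Y=2TY+2S(D_1-D_2)^2.$$

If $Y$ is ever positive, it remains positive, and

$$\frac d{dt}\log\frac Y{|P|}\ge2T-8(1-S)=2S\ge2\sqrt\epsilon.$$

This contradicts boundedness. Hence $Y\le0$ throughout.

Now define

$$\xi=\frac12\log\frac{D_1}{D_2},\qquad \eta=\frac12\log\frac{S_1D_2}{S_2D_1}.$$

Since $m(0)>0$ and $Y(0)\le0$, we have $\xi(0)\ne0$. After exchanging the sources if necessary, $\xi(0)>0$.

By (6), $m^2\ge|P|\sinh^2\eta$, while $(D_1-D_2)^2=|P|\sinh^2\xi$. Thus $Y\le0$ implies $2\sinh^2\eta\le\sinh^2\xi$. While $\xi>0$, equation (7) gives

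$$\dot\xi=2n\sinh(\xi-\eta)\ge2\sqrt\epsilon\,\sinh\Big(\xi-\operatorname{arsinh}\frac{\sinh\xi}{\sqrt2}\Big).$$

The right side is a continuous positive function of $\xi>0$. Hence $\xi\to\infty$, which contradicts the bound on $D_1/D_2$. This completes the proof of Theorem 2. ∎

## 6 Numerical Results

The values below are evaluations of (13), not simulations. On a rotating trap, the true correlation of the two outputs has modulus $r/2$. Its estimate $z_{12}/\alpha$ has modulus $\frac12\sqrt{\lambda r/\alpha}$.

**Tab. 1.** The rotating trap for PSK sources.

| $\lambda$ | $\alpha$ | Frequency $\omega$ | True correlation | Estimated correlation |
|---|---|---|---|---|
| 1 | 2 | 0.707 | 0.750 | 0.433 |
| 1 | 4 | 1.118 | 0.750 | 0.306 |
| 1 | 100 | 6.103 | 0.750 | 0.061 |
| 0.1 | 4 | 0.439 | 0.975 | 0.110 |

As $\alpha$ grows, the estimate tends to zero although both outputs carry the same symbols. A small estimated correlation is therefore no evidence of separation.

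In terms of the estimator memory $1/(\lambda\mu)$, the PSK threshold is $3/(4\mu)$ symbols. This is 7500 symbols for the step size $\mu=10^{-4}$ of [6], and 75 symbols for $\mu=10^{-2}$. For 16-QAM sources, $k=1.32$, and Theorem 1 gives a trap for every $\alpha$ when $\lambda<0.819$.

## 7 Conclusion

For the mean dynamics of the CC-CMA with two circular PSK sources and a noise-free prewhitened channel, a mixing parameter giving global convergence exists exactly when $\lambda\ge4/3$. Below this value, the algorithm can lose a source by rotating its output phases, even when its cost has no undesired local minimum.

We have not determined the whole region of suitable parameters. The values $1<\alpha<100$ with $4/3\le\lambda<2$ remain undecided, as does the point $(\alpha,\lambda)=(1,4/3)$. The constant 100 comes from our estimates and has not been optimized. Outside $\mathcal C$, we have excluded traps but have not proved convergence from almost every initial state. For $K>2$ or $k>1$, we have proved only that the conditions $\lambda\ge\lambda_k$ and $\alpha\ge2-k$ are necessary.
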